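# A Short Proof that Y-Structures Are Sound under Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Versteeg, Zhang and Mooij proved that the Extended Y-Structure, a pattern of four conditional (in)dependences, implies an unconfounded causal relation even with selection bias, latent confounders and cycles. Their proof marginalizes the model, applies two logical inference rules, and then analyzes how a path can pass through the selection variables. We prove the same statement directly from the definition of σ-separation. Two open paths are joined where they first meet, and this one junction supplies the orientation needed for all four conclusions. The same step also blocks every back-door path, and replaces the computer search behind their impossibility result for three variables.

## 1. Introduction

Constraint-based causal discovery draws causal conclusions from conditional independences. This becomes harder when the sample has been selected, because a dependence created by selection can look exactly like a causal one. An extra variable can sometimes tell the two apart.

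**Example 1 (Clinic Records).** A genetic variant $V$ raises a biomarker $X$, and we ask whether $X$ causes a symptom $Y$. Records exist only for patients admitted to a clinic, and $S$ denotes admission. In one scenario $V\to X\to Y$, and admission is unrelated to these variables. In another, $X$ has no effect on $Y$ but both affect admission, so that $V\to X\to S\leftarrow Y$. Either way, the records show a dependence between $V$ and $Y$ that vanishes given $X$.

Now let $W$ be a second variant that raises $X$ and is inherited independently of $V$. In the first scenario $V$ and $W$ remain independent in the records. In the second, selection couples them.

The constraints of the first scenario form an *Extended Y-Structure*. The main theorem of Versteeg et al. (2022, Proposition 4) says that they establish an unconfounded causal relation from $X$ to $Y$ in every simple and faithful structural causal model, with any number of selection variables.

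**Contributions.** We give a shorter, self-contained proof of that theorem. Its starting point is that $W$ is needed only to supply an open path to $X$, whose shape is irrelevant.

- For four variables, we prove the theorem in full generality, using only the standing Markov and faithfulness assumptions and the weak union property of conditional independence (Section 3.2).
- Reusing the main step, we show that the selection variables block every back-door path from $X$ to $Y$ (Corollary 3).
- For three variables, we prove by hand the impossibility result that Versteeg et al. obtained by automated enumeration (Section 3.1 and Appendix A).

The main proof does not depend on the last two items.

**Related work.** Y-Structures were studied by Mani et al. (2006) and the extended pattern by Mooij and Cremers (2015), both without selection bias. Versteeg et al. credit Cooper (1997) with the unproved remark that the pattern excludes selection bias. Theirs is the only earlier proof we know that covers selection and cycles together. It relies on the marginalization theory of Bongers et al. (2021) and on two inference rules of Claassen and Heskes (2011), extended to cycles by Mooij et al. (2020).

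General treatments of selection bias include Spirtes et al. (1995) and Chen and Mooij (2026) for acyclic models, and Chen et al. (2024) and Yao and Mooij (2025) for models with cycles. We do not need their machinery. Entner et al. (2013) use two of the four constraints to exclude open back-door paths when the covariates are known to precede the treatment, and Garcez Vicente et al. (2026) extend this to cycles. Our unconfoundedness argument follows the same idea, as does that of Versteeg et al.

The individual techniques below are familiar. Joining open paths and following arrows along them are standard in work on d-separation (Spirtes et al., 2000). We find the path from $W$ by composition and weak union (see Forré and Mooij, 2019, Lemma 4.5). Treating blocked non-colliders as forbidden edges is the σ-analogue of the edge-deletion test for d-separation (Darwiche, 2009). Our contribution is to arrange these steps so that no marginalization, inference rules or case analysis remain.

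## 2. Background

We use the setting of Versteeg et al. (2022). Nodes are identified with random variables, and sets are printed in bold.

### 2.1 Causal Graphical Models

A *directed mixed graph* (DMG) has directed edges $A\to B$, with *tail* $A$ and *head* $B$, and bidirected edges $A\leftrightarrow B$. Directed cycles are allowed. Two nodes are *unconfounded* if no bidirected edge joins them. The set $\mathrm{an}(\mathbf Z)$ consists of $\mathbf Z$ and all nodes with a directed path to $\mathbf Z$.

A *path* repeats no node. An inner node of a path is a *collider* if both of its edges on the path have an arrowhead at it. The symbol ${\ast}\!\!\to$ stands for either $\to$ or $\leftrightarrow$.

Call an edge $A\to B$ *one-way* if $B\notin\mathrm{an}(A)$. A path with endpoints outside $\mathbf Z$ is *open given* $\mathbf Z$ if

- **(C)** each of its colliders lies in $\mathrm{an}(\mathbf Z)$, and
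- **(E)** none of its one-way edges has its tail in $\mathbf Z$.

Otherwise it is *blocked*. Two sets are *σ-separated* by $\mathbf Z$ if all paths between them are blocked. This is the usual notion (Forré and Mooij, 2017). Indeed, an edge is one-way exactly when it leaves a strongly connected component, so (E) says that no non-collider in $\mathbf Z$ points along the path to another component.

Throughout, the DMG is that of a *simple* structural causal model (SCM), one in which the equations of every subset of variables are uniquely solvable. Such models have the *Markov property*: σ-separation implies conditional independence (Bongers et al., 2021). We also assume the converse, *faithfulness*. Thus, for disjoint sets,

$$\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z\quad\Longleftrightarrow\quad\text{no path from }\mathbf A\text{ to }\mathbf B\text{ is open given }\mathbf Z.$$

We use one elementary fact of probability, *weak union*: if $A\perp\!\!\!\perp(B,C)\mid\mathbf Z$, then $A\perp\!\!\!\perp B\mid C,\mathbf Z$.

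### 2.2 Selection Bias Variables and Background Knowledge

Selection is represented by an arbitrary set $\mathbf S$ of unobserved nodes, on which every testable independence is conditioned. When no conditioning set is named, *open* and *blocked* mean given $\mathbf S$.

Only the three-variable result involves background knowledge. Under the assumption JCI-1 (Mooij et al., 2020), some observed variables are designated as context variables, and no system variable is an ancestor of any of them.

## 3. Constraint-Based Causal Discovery

We first record why three variables are not enough, and then prove the main result for four.

### 3.1 Three Variables: An Impossibility

**Proposition 1 (Three Variables).** *For any three observed variables, their conditional independences given $\mathbf S$ are reproduced exactly by a faithful acyclic SCM with a single selection variable, in which none of the three has a parent.*

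The reproducing model satisfies JCI-1 for every choice of context variables. Hence no sound method can infer the presence of an ancestral relation from the independences among three variables, even with JCI-1. This is Proposition 3 of Versteeg et al. (2022). The proof is in Appendix A.

### 3.2 Four Variables: Y-Structures

In the notation of minimal (in)dependences, the Extended Y-Structure consists of $V\perp\!\!\!\perp Y\mid[X]\cup\mathbf S$ and $V\not\perp\!\!\!\perp W\mid[X]\cup\mathbf S$. By definition these are the four constraints below.

**Proposition 2 (Extended Y-Structure; Versteeg et al., 2022).** *Consider a simple and faithful SCM with selection variables $\mathbf S$. Suppose that four distinct variables $V,W,X,Y$ outside $\mathbf S$ satisfy*

$$\begin{aligned}
&\text{(a)}\ \ V\not\perp\!\!\!\perp Y\mid\mathbf S, &\qquad&\text{(b)}\ \ V\perp\!\!\!\perp Y\mid X,\mathbf S,\\
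&\text{(c)}\ \ V\perp\!\!\!\perp W\mid\mathbf S, &&\text{(d)}\ \ V\not\perp\!\!\!\perp W\mid X,\mathbf S.
\end{aligned}$$

*Then $X\in\mathrm{an}(Y)$, $X\notin\mathrm{an}(\mathbf S)$ and $Y\notin\mathrm{an}(X)$, and the pair $X,Y$ is unconfounded.*

**Proof.** *Find two paths.* By (a) there is an open path $\pi$ from $V$ to $Y$. By (b) it is blocked given $\mathbf S\cup\{X\}$. Enlarging the conditioning set preserves (C), so $\pi$ has a one-way edge $e$ with tail $X$. Let $\alpha$ be the part of $\pi$ from $V$ to $X$.

There is also an open path $\beta$ from $W$ to $X$. Otherwise, by (c), no open path would lead from $W$ to $\{V,X\}$. Then $W\perp\!\!\!\perp(V,X)\mid\mathbf S$, and weak union would contradict (d).

*Join them.* Follow $\beta$ to its first node $U$ on $\alpha$, and then follow $\alpha$ back to $V$. This path inherits (E) from $\alpha$ and $\beta$, but (c) says that it is blocked. So it has a collider outside $\mathrm{an}(\mathbf S)$. That collider is $U$, because any other is a collider of $\alpha$ or $\beta$.

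*Follow the arrows.* Thus $\pi$ enters $U\notin\mathrm{an}(\mathbf S)$ through an arrowhead. By (C) it must leave along an edge $U\to U'$. Then $U'\notin\mathrm{an}(\mathbf S)$, and the argument repeats until $Y$ is reached:

$$\pi:\qquad V\ \cdots\ {\ast}\!\!\to U\to\cdots\to X\to\cdots\to Y\qquad(\text{possibly }U=X).$$

Hence $X\in\mathrm{an}(Y)$ and $X\notin\mathrm{an}(\mathbf S)$. The edge $e$ must be the one following $X$, so its head is an ancestor of $Y$ but not of $X$. Therefore $Y\notin\mathrm{an}(X)$. Finally, an edge $X\leftrightarrow Y$ would extend $\alpha$ to a path $V\cdots{\ast}\!\!\to X\leftrightarrow Y$ that is open given $\mathbf S\cup\{X\}$, contrary to (b). ∎

The ordinary Y-Structure only adds constraints to (a)–(d), so it is sound as well.

A second junction strengthens unconfoundedness and recovers the identifiability corollary of Versteeg et al. For the latter we cite the second rule of causal calculus (Forré and Mooij, 2019, Theorem 7.2). Add a node $I$ whose only edge is $I\to X$. The rule says that if $\mathbf S\cup\{X\}$ σ-separates $Y$ from $I$, then $\mathbb P(Y\mid\mathrm{do}(X),\mathbf S)=\mathbb P(Y\mid X,\mathbf S)$, with the usual convention on null sets.

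**Corollary 3.** *Under the assumptions of Proposition 2, every path between $X$ and $Y$ with an arrowhead at $X$ is blocked given $\mathbf S$, and*

$$\mathbb P(Y\mid\mathrm{do}(X),\mathbf S)=\mathbb P(Y\mid X,\mathbf S).$$

**Proof.** Put $\mathbf Z=\mathbf S\cup\{X\}$. An open path that ends with an arrowhead at $X$ has no edge with tail $X$, so it satisfies (C) and (E) for $\mathbf Z$. In particular $\alpha$ does.

Suppose that a path $\delta$ from $Y$ to $X$ also satisfies (C) and (E) for $\mathbf Z$. Follow $\delta$ to its first node $T$ on $\alpha$, and then follow $\alpha$ back to $V$. By (b) this path is blocked given $\mathbf Z$, so $T$ is a collider outside $\mathrm{an}(\mathbf Z)$. But then $\alpha$ enters $T\notin\mathrm{an}(\mathbf S)$ through an arrowhead, and following the arrows gives $T\in\mathrm{an}(X)$, a contradiction.

So no such $\delta$ exists, which proves the first claim. A path from $Y$ to $I$ that is open given $\mathbf Z$ would become such a $\delta$ on deleting its last edge. The cited rule therefore gives the second claim. ∎

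In particular, $X$ and $Y$ remain unconfounded in the latent projection onto any set containing $\{X,Y\}\cup\mathbf S$, including the projection used by Versteeg et al. A bidirected edge there would come from a path with an arrowhead at $X$, no colliders and no nodes in $\mathbf S$, and such a path is open.

## 4. Conclusion and Discussion

The earlier proof first marginalizes the SCM. It then obtains $X\in\mathrm{an}(\{V,Y\}\cup\mathbf S)$ from one inference rule and $X\notin\mathrm{an}(\{V,W\}\cup\mathbf S)$ from another, each of which needs a path argument of its own. It next determines the form of an open path by cases, and appeals to one more open path to exclude $Y\in\mathrm{an}(X)$.

Our proof keeps the idea behind the first rule, following arrows, and uses it once to obtain both the ancestral relations and the form of the path. The second rule is bypassed, since we never need $X\notin\mathrm{an}(\{V,W\})$. Cycles require no further path, because the one-way edge that blocks $\pi$ already witnesses $Y\notin\mathrm{an}(X)$. The remaining variables never enter the argument, so nothing has to be marginalized.

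Constraint (d) serves only to produce $\beta$. The proposition therefore also holds with $W\not\perp\!\!\!\perp X\mid\mathbf S$ in its place, a test with no observed conditioning variable. We have not studied how this change affects finite-sample performance.

## References

- S. Bongers, P. Forré, J. Peters and J. M. Mooij (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5).
- L. Chen and J. M. Mooij (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- L. Chen, O. Zoeter and J. M. Mooij (2024). Foundations of structural causal models with latent selection. arXiv:2401.06925.
- T. Claassen and T. Heskes (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- G. F. Cooper (1997). A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery* 1.
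- A. Darwiche (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.
- D. Entner, P. Hoyer and P. Spirtes (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- P. Forré and J. M. Mooij (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.
- P. Forré and J. M. Mooij (2019). Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*. arXiv:1901.00433.
- A. L. Garcez Vicente, G. van Seeventer and S. Salehkaleybar (2026). Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385.
- S. Mani, P. Spirtes and G. F. Cooper (2006). A theoretical study of Y structures for causal discovery. *UAI*. arXiv:1206.6853.
- J. M. Mooij and J. Cremers (2015). An empirical study of one of the simplest causal prediction algorithms. *UAI Workshop on Advances in Causal Inference*, 30–39.
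- J. M. Mooij, S. Magliacane and T. Claassen (2020). Joint causal inference from multiple contexts. *JMLR* 21.
- P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- P. Spirtes, C. Meek and T. Richardson (1995). Causal inference in the presence of latent variables and selection bias. *UAI*. arXiv:1302.4983.
- P. Versteeg, C. Zhang and J. M. Mooij (2022). Local constraint-based causal discovery under selection bias. *CLeaR*, PMLR 177, 840–860. arXiv:2203.01848.
- B. Yao and J. M. Mooij (2025). σ-Maximal ancestral graphs. *UAI*.

## Appendix A. Three-Variable Proof

**Proof of Proposition 1.** Name the variables $A,B,C$ and omit $\mathbf S$ from independence statements. Call a pair *separable* if it is independent, either outright or given the third variable. These six statements determine all independences among $A,B,C$, because σ-separation of sets is decided pair by pair.

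Every acyclic DMG is the graph of a faithful linear-Gaussian SCM: represent bidirected edges by latent common causes and choose generic parameters (Spirtes et al., 2000, Theorem 3.2). It therefore suffices to exhibit a graph. Its selection node $S'$ is isolated unless shown.

*No pair is separable.* Join all three pairs by bidirected edges.

*At least two pairs are separable,* say $A,B$ and $A,C$. A shortest open path from $A$ to $\{B,C\}$ would avoid one of these two nodes. It would stay open when that node is conditioned on, so its endpoints would not be separable. Hence there is no such path, and $A\perp\!\!\!\perp(B,C)$. It follows that $B\perp\!\!\!\perp C$ if and only if $B\perp\!\!\!\perp C\mid A$. Take the empty graph if both hold, and the single edge $B\leftrightarrow C$ otherwise.

*Exactly one pair is separable,* say $A,B$. Then there are open paths $\alpha$ from $A$ to $C$ and $\beta$ from $B$ to $C$. Suppose that $A\perp\!\!\!\perp B$, and join $\beta$ to $\alpha$ as in the proof of Proposition 2. The junction $U$ is a collider outside $\mathrm{an}(\mathbf S)$, and following the arrows along $\alpha$ gives $U\in\mathrm{an}(C)$. The joined path contains $C$ only if $C=U$, so it has no edge with tail $C$. It is therefore open given $\mathbf S\cup\{C\}$.

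Thus exactly one of $A\perp\!\!\!\perp B$ and $A\perp\!\!\!\perp B\mid C$ holds. In the first case take $A\leftrightarrow C\leftrightarrow B$. In the second take $A\leftrightarrow C\to S'\leftarrow B$, one of the graphs in Figure 3(a) of Versteeg et al. (2022). ∎
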